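# An Entropy Threshold for Simultaneous Estimation and Control of Fully Actuated Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized Differential Dynamic Programming (PDDP) performs adaptive control by minimizing the sum of a moving horizon estimation (MHE) cost and a model predictive control (MPC) cost over parameters and controls together. This paper asks whether the resulting closed loop is stable. The plants considered are unstable, fully actuated linear systems with unknown constant or periodic state matrices, isotropic Gaussian noise and prior, and scalar cost weights. For a one-step planner that stabilizes the known plant, an exact threshold is derived for the product of the noise variance and the control weight. Below it, all sufficiently long estimation windows give a stable closed loop. At or above it, the average cost diverges almost surely for every finite window, even with a prior centered at the true parameters. The threshold is an explicit function of the Mahler measures of rescaled copies of the plant, and it decreases exponentially with the plant's entropy. For arbitrary planning horizons, assuming global minimization and cheap enough control, the same formula gives two-sided bounds for scalar plants with several modes. With an unlimited window, it also gives a sufficient condition in every dimension.

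## I. Introduction

Adaptive controllers usually estimate a model first and plan with it afterwards. Oshin et al. [1] use PDDP to merge these steps: the MHE and MPC costs are added, and a single optimization returns both the parameters and the controls. Their convergence analysis concerns the optimizer at a fixed timestep. It does not address the plant when this problem is solved at every timestep.

The predicted trajectory depends on the parameters, so the combined cost favors models that are cheap to control. Such optimism is the basis of cost-biased estimation [2], which has stability, optimality and regret guarantees for linear systems [3, 4]. In those works the bias is the long-run average cost, which does not depend on the current state. Here it is the cost-to-go from the current state, which can grow as fast as the data accumulate. A related optimism is known in regularized data-driven predictive control with a fixed data set [5, 6].

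Other stability results concern different architectures. The least-squares self-tuning regulator, which keeps the two steps separate, is stable at every noise level [7]. Certainty-equivalent adaptive MPC has semi-global guarantees for stable nonlinear plants and regional guarantees for unstable ones [8]. State estimation has been combined with MPC in a min-max problem [9]. Finally, learning to control an unstable system can require a transient that is exponential in the dimension [10], and bounds of nearly this size are achievable for fully actuated plants [11].

This work shows that the combined cost can make such a transient permanent. A growing state is poorly explained by older data, so the optimizer can cheaply adopt a model in which little control is needed. The state then keeps growing. The exact boundary of this behavior involves the product of the unstable eigenvalues. The same quantity limits stabilization over communication channels [12, 13], although no channel is present here. No earlier exact stability threshold for this type of controller is known to the author.

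This work makes four contributions, all for the class of plants described in the abstract:

1. Reduce the one-step closed loop to the open-loop plant multiplied by a scalar gain that depends on the data.
2. Prove an exact stability threshold for one-step planning, in any dimension and with any number of modes.
3. Show that the threshold is independent of the prior and exponentially small in the entropy.
4. Treat arbitrary planning horizons, assuming global minimization and cheap enough control, with two-sided bounds for scalar plants and a sufficient condition in any dimension when the window is unlimited.

Section II derives the closed loop and states the main theorem. Section III covers the size of the threshold and longer horizons, Section IV gives examples, and Section V lists what remains open. Proofs are collected in the Appendix.

## II. Simultaneous Estimation and Control

### A. Problem Formulation

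Consider a fully observed plant that cycles through $m\ge1$ modes,

$$x_{t+1}=A_tx_t+u_t+w_t,\qquad A_{t+m}=A_t\in\mathbb R^{n\times n}. \tag{1}$$

The initial state $x_1$ is deterministic and the $w_t\sim\mathcal N(0,\sigma^2I)$ are independent. The time-invariant case is $m=1$. The model has one unconstrained matrix per mode, $\theta=(\theta_1,\dots,\theta_m)$, with indices read modulo $m$.

Fix an estimation window $W\in\{1,2,\dots,\infty\}$, a planning horizon $T\ge1$, and $q,r,\sigma,\tau>0$. At time $t$, the combined cost of [1], with past states held at their observed values, is $\mathcal J=\mathcal J_{\rm est}+\mathcal J_{\rm mpc}$, where

$$
\begin{aligned}
\mathcal J_{\rm est}&=\frac1{2\sigma^2}\sum_{i=\max(1,t-W)}^{t-1}|x_{i+1}-\theta_ix_i-u_i|^2+\frac1{2\tau^2}\|\theta-\theta^0\|_F^2,\\
\mathcal J_{\rm mpc}&=\frac12\sum_{k=0}^{T-1}\big(r|\tilde u_k|^2+q|\tilde x_{k+1}|^2\big),\qquad \tilde x_0=x_t,\quad \tilde x_{k+1}=\theta_{t+k}\tilde x_k+\tilde u_k .
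\end{aligned}\tag{2}
$$

The prior mean $\theta^0$ may be fixed, or recentered from past data within a fixed bounded set. The controller takes a measurable choice of global minimizer over $(\theta,\tilde u)$, which exists by coercivity, and applies $u_t=\tilde u_0$. For $T=1$, the cost is a strictly convex quadratic and one undamped, unregularized PDDP iteration minimizes it exactly.

Define

$$s=r\sigma^2,\qquad \beta=r/q,\qquad \mu=\sigma^2/\tau^2 .$$

Let $\Phi=A_m\cdots A_1$ have spectral radius $\rho^m$. Throughout, $\rho>1$. Let $\lambda_i$ be the roots, with multiplicity, of the **minimal** polynomial $\chi$ of $\Phi$. The Mahler measure of the plant scaled by $g>0$ is

$$M(g)=\prod_i\max\{1,\;g^m|\lambda_i|\}. \tag{3}$$

It is continuous in $g$ and exceeds one exactly when $g>1/\rho$.

The scheme is called **stable** if both of the following hold for every $x_1$.

- **(S1)** For each $p\ge1$ there is a $W_0$, independent of $x_1$, such that $\sup_t\mathbb E|x_t|^p<\infty$ for every finite $W\ge W_0$.
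- **(S2)** For $W=\infty$, almost surely $|x_t|^2=O(\log t)$, the average $t^{-1}\sum_{i\le t}|x_i|^2$ is bounded, and the minimizer of $\mathcal J_{\rm est}$ has error $O(\sqrt{\log t/t})$.

Let $\mathcal E=\{\liminf_t t^{-1}\log|x_t|>0\}$ be the event of exponential growth. The scheme is called **divergent** for a window $W$ if all of the following hold.

- **(D1)** $\mathbb P(\mathcal E)>0$ for every $x_1$.
- **(D2)** $\mathbb P(\mathcal E)\to1$ as $x_1\to\infty$ along almost every ray.
- **(D3)** If $W$ is finite, then $t^{-1}\sum_{i\le t}|x_i|^2\to\infty$ almost surely for every $x_1$.

### B. Closed-Loop Derivation

Let $\mathcal I_t$ be the set of indices $i\equiv t \pmod m$ in the estimation window. Define

$$G_t=\mu I+\sum_{i\in\mathcal I_t}x_ix_i^\top,\qquad \hat A_t=\Big(\mu\theta^0_t+\sum_{i\in\mathcal I_t}(x_{i+1}-u_i)x_i^\top\Big)G_t^{-1}.$$

Thus $\hat A_t$ is the estimate of the current mode obtained from $\mathcal J_{\rm est}$ alone. Also define

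$$h_t=x_t^\top G_t^{-1}x_t,\qquad \kappa_t=\frac1{1+\beta+sh_t},\qquad N_t=\|(\hat A_t-A_t)G_t^{1/2}\| .$$

The *leverage* $h_t$ measures how far the current state lies outside the data.

**Lemma 1.** *If $T=1$, then $u_t=-\kappa_t\hat A_tx_t$. If $\beta<1$, then for every $T$,*

$$|u_t+\kappa_t\hat A_tx_t|\le\sqrt\beta\,\kappa_t|\hat A_tx_t|. \tag{4}$$

*Proof.* See Appendix A. ∎

*Remark 1.* Minimizing the two one-step costs in turn would give $u_t=-\hat A_tx_t/(1+\beta)$. The whole effect of minimizing them together is the term $sh_t$, which weakens the feedback at unfamiliar states. The elimination behind the one-step formula is of the same kind as in [5].

The analysis treats two cases together:

- **Case A:** $T=1$ and $n$ is arbitrary. Set $c_-=c_+=1$.
- **Case B:** $n=1$, $\beta<1$ and $T$ is arbitrary. Set $c_\pm=1\pm\sqrt\beta$.

For $c>0$, define the increasing function $\psi_c(h)=1-c/(1+\beta+sh)$. Below, $C$ denotes a constant that may change between lines and does not depend on $t$ or $W$.

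**Lemma 2.** *For all $n$ and $T$, $N_t^2\le C+\sum_{i\in\mathcal I_t}|w_i|^2$. In Cases A and B, there are scalars $g_t$ and vectors $v_t$ with*

$$x_{t+1}=g_tA_tx_t+v_t, \tag{5}$$

$$\psi_{c_+}(h_t)\le g_t,\qquad |g_t|\le\psi_{c_-}(h_t)<1,\qquad |v_t-w_t|\le\min\{2\sqrt{h_t},\,s^{-1/2}\}\,N_t. \tag{6}$$

*Proof.* See Appendix B. ∎

In particular, $v_t$ is bounded in terms of the noise alone, however large the state becomes.

### C. Stability Analysis

The following heuristic suggests the threshold. In an uncontrolled autoregression, the Gram determinant grows at a rate set by the explosive roots [14]. Since each new sample multiplies that determinant by $1+h_t$, a constant gain $g$ should produce leverage $M(g)^2-1$. Growth should then sustain itself if $\psi_c(M(g)^2-1)\ge g$ for some $g>1/\rho$. Solving for $s$ leads to

$$s^*(c)=\inf_{1/\rho<g<1}\ \frac{c/(1-g)-1-\beta}{M(g)^2-1}. \tag{7}$$

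If $\rho\psi_c(0)<1$, the ratio is positive and tends to infinity at both endpoints. The infimum is then positive and attained.

In the actual closed loop the gain fluctuates, and noise can create large leverage in poorly excited directions. The next lemma shows that below the threshold this affects only logarithmically many steps in each window.

**Lemma 3.** *In Case A or B, suppose $\rho\psi_{c_-}(0)<1$ and $s<s^*(c_-)$. There are $\gamma\in(0,1/\rho)$ and $C$, independent of $W$, $x_1$ and the noise realization, such that every finite interval $I$ of at most $W$ timesteps satisfies*

$$\prod_{t\in I}|g_t|\le\gamma^{|I|}\Big(2+\sum_{t\in I}|v_t|^2\Big)^C. \tag{8}$$

*If $W=\infty$ and $\max_{i\le t}|v_i|^2/\lambda_{\min}(G_t)\to0$, then $|g_t|\le\gamma$ for all large $t$.*

*Proof.* See Appendix C. ∎

**Proposition 1.** *Under the assumptions of Lemma 3, the scheme is stable. In Case A with $W=\infty$, almost surely $|x_t-x_t^\circ|=O(\log t/\sqrt t)$, where $x^\circ$ is the trajectory under the same noise and the known-parameter law $u_t=-A_tx_t^\circ/(1+\beta)$.*

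*Proof.* See Appendix D. ∎

The converse requires a lower bound on the leverage that holds for all time.

**Proposition 2.** *In Case A or B, suppose some $g\in(1/\rho,1)$ satisfies $\psi_{c_+}(M(g)^2-1)\ge g$. Then the scheme is divergent for every finite $W$. If the inequality is strict, it is also divergent for $W=\infty$.*

*Proof.* See Appendix E. ∎

In Case A the two conditions meet.

**Theorem 1.** *Let $T=1$ and suppose the known-parameter law stabilizes the plant, that is, $\rho\beta<1+\beta$. Define*

$$s^*=\min_{1/\rho<g<1}\ \frac{g/(1-g)-\beta}{M(g)^2-1}. \tag{9}$$

1. *If $r\sigma^2<s^*$, the scheme is stable.*
2. *If $r\sigma^2\ge s^*$, the scheme is divergent for every finite window.*
3. *If $r\sigma^2>s^*$, it is also divergent for the unlimited window.*

*Proof.* Here $s^*=s^*(1)$ and $\rho\psi_1(0)=\rho\beta/(1+\beta)<1$. Part 1 is Proposition 1. Parts 2 and 3 follow from Proposition 2 with the minimizing $g$. ∎

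*Remark 2.* The prior does not appear in (9). Divergence persists when $\theta^0$ is the true parameter and $\tau>0$ is arbitrarily small. It is also not caused by local minima, since each optimization problem is strictly convex.

### D. Algorithm Design

Above the threshold, neither a longer window nor a better prior restores stability. Reweighting does. The proofs never use that the variance in (2) equals the true noise variance, and multiplying $\mathcal J_{\rm est}$ by $\omega$ replaces $s$ by $s/\omega$. Under the assumptions of Theorem 1, some finite window therefore gives bounded second moments if and only if

$$\omega>r\sigma^2/s^* .$$

Cost-biased estimation lets the weight on the control cost grow without bound [3, 4]. That practice should not be carried over to (2). The proof of (D1) uses only the lower bound on $g_t$ and the upper bound on $v_t$ in (6), and both persist when $s$ increases with time. With $T=1$, a weight that increases to infinity thus gives exponential growth with positive probability whenever $\rho>1$.

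## III. Applications

### A. Dependence on Entropy

Let $H=\log M(1)$. This is the topological entropy of $\Phi$ when each unstable eigenvalue has a single Jordan block. Let $d$ be $m$ times the number of roots of $\chi$ outside the closed unit disk.

**Proposition 3.** *Under the assumptions of Theorem 1,*

$$\frac{1/(\rho-1)-\beta}{e^{2H}-1}\le s^*\le\frac{2d}{e^{2H-1}-1},$$

*where the upper bound requires $H>1/2$. If all roots of $\chi$ have modulus $\rho^m$, and $\rho,\beta,c$ are fixed with $\rho\psi_c(0)<1$, then*

$$s^*(c)=(1+o(1))\,2e\,c\,d\,\rho^{-2d}\qquad(d\to\infty). \tag{10}$$

*Proof.* See Appendix F. ∎

### B. Longer Planning Horizons

For $T>1$, the cost (2) is generally nonconvex and the statements below concern its global minimizers. The first shows that the exponential dependence is not specific to one-step planning.

**Theorem 2.** *Let $n=1$ and $\rho(\beta+\sqrt\beta)<1+\beta$. For every horizon $T$, the scheme is stable if $s<s^*(1-\sqrt\beta)$, and divergent for every $W\le\infty$ if $s>s^*(1+\sqrt\beta)$. For fixed $\rho$ and $\beta$, these two values are*

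$$(1+o(1))\,2e\,(1\mp\sqrt\beta)\,m\,\rho^{-2m}\qquad(m\to\infty).$$

*Proof.* The hypothesis says $\rho\psi_{c_-}(0)<1$ and implies $\beta<1$. Apply Propositions 1 and 2 in Case B, and (10) with $d=m$. ∎

In higher dimensions, a norm bound on the plant gives a sufficient condition.

**Proposition 4.** *Let $n$ and $T$ be arbitrary. Suppose $\|A_t\|\le\alpha$ for all $t$ and $\alpha(\beta+\sqrt\beta)<1+\beta$. Then (S2) holds whenever*

$$s<\bar s:=\min_{1/\alpha<g<1}\frac{(1-\sqrt\beta)/(1-g)-1-\beta}{(g\alpha)^{2mn}-1}.$$

*Proof.* See Appendix G. ∎

*Remark 3.* Take each $A_t/\alpha$ orthogonal, with $\Phi$ having distinct eigenvalues, and take $T=1$. Theorem 1 and (10) show that no bound valid for all plants and horizons in Proposition 4 can exceed $\bar s$ by more than a factor $(1+o(1))/(1-\sqrt\beta)$ as $mn\to\infty$.

## IV. Examples

The following values are evaluations of (7) with $\beta=0.1$. They are not simulation results.

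*1) A time-invariant plant.* Let $n=10$, $T=1$ and $A=2I$. The minimal polynomial has degree one, so $M(g)=2g$ for $g>1/2$ and $s^*\approx2.3$. Now add any $\epsilon\ne0$ along the superdiagonal. Then $M(g)=(2g)^{10}$ and $s^*\approx5.0\times10^{-5}$. An arbitrarily weak coupling lowers the threshold by more than four orders of magnitude.

*2) One gain per mode.* Let $x_{t+1}=2x_t+u_t+w_t$ be scalar, with any planning horizon. If the model has a single unknown gain, Theorem 2 gives stability for $s<1.2$. If the same plant is modeled with ten modes, each with its own gain, the scheme is stable for $s<3.3\times10^{-5}$ and divergent for $s>6.8\times10^{-5}$. Both model classes contain the true plant.

## V. Conclusions and Future Work

For fully actuated linear plants with isotropic weights and one-step planning, this paper has determined exactly when the combined MHE and MPC cost gives a stable closed loop for some finite window. The required weight on the data grows exponentially with the entropy of the plant. For scalar plants with several modes and cheap enough control, the same growth holds at every planning horizon.

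The case $s=s^*$ with $W=\infty$ is not decided here. When both $n>1$ and $T>1$, only a sufficient condition for the unlimited window is proved. Underactuated plants and anisotropic weights replace the scalar gain in (5) by a matrix that need not commute with the dynamics, so they require a different argument. No claim is made about the nonlinear experiments in [1].

## Appendix

### A. Proof of Lemma 1

If $x_t=0$, then $u_t=0$ and there is nothing to prove. Otherwise drop the index $t$, and write $u=\tilde u_0$, $y=\hat Ax$, $\Delta=\theta_t-\hat A$ and $b=\beta+sh$.

The excess of $\mathcal J_{\rm est}$ over its minimum is $\operatorname{tr}(\Delta G\Delta^\top)/2\sigma^2$ plus nonnegative terms from the other modes, which can be made zero. Subject to $\Delta x=f$, the trace has minimum $|f|^2/h$, attained at $\Delta=fx^\top G^{-1}/h$. Let $F=2(\mathcal J-\min\mathcal J_{\rm est})/r$. Discarding all planning stages after the first gives

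$$F\ge|u|^2+\min_f\Big\{\frac{|f|^2}{sh}+\frac{|y+u+f|^2}{\beta}\Big\}=|u|^2+\frac{|y+u|^2}{b}=\frac{1+b}{b}|u+\kappa y|^2+\kappa|y|^2 .$$

For $T=1$, this bound is attained for each $u$, so the minimizer is $u=-\kappa y$.

For general $T$, consider the candidate $u=-y/(1+sh)$, $f=-y-u$, with all later controls zero. Every predicted state after $\tilde x_0$ is zero, so the minimum of $F$ is at most $|y|^2/(1+sh)$. Every global minimizer therefore satisfies

$$|u+\kappa y|^2\le\frac{b}{1+b}\Big(\frac1{1+sh}-\frac1{1+b}\Big)|y|^2=\beta\kappa^2|y|^2\,\frac{b}{1+sh}.$$

Since $\beta<1$ gives $b<1+sh$, this proves (4). ∎

### B. Proof of Lemma 2

Let $X$ consist of the block $\sqrt\mu I$ followed by the columns $x_i$, $i\in\mathcal I_t$. Let $Z$ consist of the block $\sqrt\mu(\theta_t^0-A_t)$ followed by the corresponding $w_i$. Then $G_t=XX^\top$ and

$$N_t=\|ZX^\top G_t^{-1/2}\|\le\|Z\|_F, \tag{11}$$

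which is the first claim.

In Cases A and B, Lemma 1 gives $u_t=-c_t\kappa_t\hat A_tx_t$ for some $c_t\in[c_-,c_+]$. So (5) holds with

$$g_t=1-c_t\kappa_t,\qquad v_t=w_t-c_t\kappa_t(\hat A_t-A_t)x_t .$$

Clearly $\psi_{c_+}(h_t)\le g_t\le\psi_{c_-}(h_t)$. Also $-g_t\le c_+\kappa_t-1\le1-c_-\kappa_t$, because $c_-+c_+=2$ and $\kappa_t\le1$. The last bound in (6) follows from $c_t\le2$, $|(\hat A_t-A_t)x_t|\le N_t\sqrt{h_t}$ and $2\kappa_t\sqrt{h_t}\le s^{-1/2}$. ∎

### C. Proof of Lemma 3

Szegő's theorem [15, Ch. 3] states that for an integrable weight $f\ge0$ on the unit circle with normalized measure,

$$\inf_{Q\text{ monic}}\int|Q|^2f=\exp\int\log f .$$

Take $f=|P|^2$ with $P$ real and monic. By Parseval's identity and Jensen's formula, the infimum of the sum of squared coefficients over monic multiples of $P$ is the product of $\max\{1,|\lambda|^2\}$ over the roots $\lambda$ of $P$. Taking real parts of coefficients shows that real multiples suffice.

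Apply this to $P(z)=z\prod_i(z-g^m\lambda_i)$ and rescale the variable. For all $g,\epsilon>0$, this gives a real multiple $z^K-\sum_{j=1}^Ka_jz^{K-j}$ of $z\chi(z)$ with

$$\sum_{j=1}^Ka_j^2g^{2mj}<M(g)^2-1+\epsilon . \tag{12}$$

**Step 1: a descending sequence of gains.** Write $\psi=\psi_{c_-}$. The assumptions say that $\psi(M(g)^2-1)<g$ on the compact interval $[1/\rho,1]$. Hence there are levels

$$1=\gamma_0>\dots>\gamma_{J-1}\ge1/\rho>\gamma_J=:\gamma>0$$

with $\psi(M(\gamma_l)^2-1)<\gamma_{l+1}$ for $l<J$. By (12) and continuity, there are $\delta>0$ and coefficient vectors $a^l$ as above such that

$$\psi\Big(\Big[\Big(\sum_j(a_j^l)^2\gamma_l^{2mj}\Big)^{1/2}+\delta\Big]^2\Big)\le\gamma_{l+1},\qquad 0\le l<J. \tag{13}$$

Pad these vectors with zeros to a common length $K$, and set $D=Km$. If $W<D$, then (8) holds for large $C$ because $|g_t|<1$. Assume $W\ge D$ from now on.

**Step 2: residuals.** For $t>D$, define

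$$e_t^l=x_t-\sum_{j=1}^Ka_j^l\,g_{t-1}\cdots g_{t-jm}\,x_{t-jm}. \tag{14}$$

Let $\Phi_t=A_{t-1}\cdots A_{t-m}$. This is a cyclic rearrangement of $\Phi$, so $\Phi_t=XY$ and $\Phi=YX$ for some matrices $X,Y$. Thus $\Phi_t\chi(\Phi_t)=X\chi(\Phi)Y=0$.

Expand every state in (14) from time $t-D$ using (5). The coefficient of $x_{t-D}$ is

$$g_{t-1}\cdots g_{t-D}\Big(\Phi_t^K-\sum_ja^l_j\Phi_t^{K-j}\Big)=0 .$$

Since $|g_i|<1$, the remaining terms give

$$|e_t^l|\le C\sum_{i=t-D}^{t-1}|v_i| . \tag{15}$$

**Step 3: regular times.** Call $t>D$ *regular* if $|G_t^{-1/2}e_t^l|\le\delta$ for every $l$. The matrix with columns $G_t^{-1/2}x_{t-jm}$, $1\le j\le K$, has norm at most one. So if $t$ is regular and the preceding $D$ gains are at most $\gamma_l$ in modulus, then (14), (13) and (6) give $|g_t|\le\gamma_{l+1}$.

By induction on $l<J$, if every time in $[t-lD,t]$ is regular, then $|g_t|\le\gamma_{l+1}$. In particular,

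$$\text{all times in }[t-JD,t]\text{ are regular}\ \Longrightarrow\ |g_t|\le\gamma. \tag{16}$$

Together with (15), this proves the last claim of the lemma.

**Step 4: counting irregular times.** The standard determinant argument [16, 17] is applied to the residuals instead of the states. Let $I=[a,b]$. Fix $l$ and a residue class modulo $m$, and let $t_1<t_2<\cdots$ be its members in $[a+D,b]$.

Each $e^l_{t_i}$ is a combination, with bounded coefficients, of $K+1$ states of this class with indices in $[a,t_i]$. Each state occurs in at most $K+1$ residuals. For $i<j$, all these indices lie in $\mathcal I_{t_j}$, since $|I|\le W$. With $\epsilon_0^{-1}=(K+1)(1+\max_l|a^l|^2)$, the Cauchy–Schwarz inequality gives

$$G_{t_j}\succeq V_j:=\mu I+\epsilon_0\sum_{i<j}e^l_{t_i}(e^l_{t_i})^\top .$$

Whenever $|G_{t_j}^{-1/2}e^l_{t_j}|>\delta$, it follows that $\det V_{j+1}\ge(1+\epsilon_0\delta^2)\det V_j$. The determinants are nondecreasing and start at $\mu^n$. By (15), they never exceed $(\mu+C\sum_I|v_t|^2)^n$.

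Summing over $l$ and the residue classes, at most $C\log(2+\sum_I|v_t|^2)$ times in $[a+D,b]$ are irregular. By (16), the number of $t\in I$ with $|g_t|>\gamma$ obeys a bound of the same form. Each such time contributes an extra factor of at most $1/\gamma$, which gives (8). ∎

### D. Proof of Proposition 1

Choose $\rho_1>\rho$ with $\gamma\rho_1<1$, and set $v_0=x_1$. A product of $k$ consecutive state matrices has norm at most $C\rho_1^k$, so

$$|x_t|\le C\sum_{j=0}^{t-1}\rho_1^{\,t-1-j}\Big(\prod_{i=j+1}^{t-1}|g_i|\Big)|v_j| . \tag{17}$$

**Finite windows.** Split $[j+1,t-1]$ into consecutive blocks of length $W$, the last possibly shorter. By Lemmas 2 and 3, a block $[a,b]$ contributes at most $\gamma^{b-a+1}Z_{[a,b]}$ to the product, where

$$Z_{[a,b]}=\Big(CW\Big(1+\sum_{i=\max(1,a-W)}^b|w_i|^2\Big)\Big)^C,\qquad \|Z_{[a,b]}\|_{L^{4p}}\le C_pW^{2C}.$$

The variables $Z$ for the odd-numbered blocks are independent, and so are those for the even-numbered blocks. By Cauchy–Schwarz, the $L^{2p}$ norm of their whole product is at most the product of their $L^{4p}$ norms. Therefore

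$$\|x_t\|_{L^p}\le C\sup_j\|v_j\|_{L^{2p}}\sum_{k\ge0}(\gamma\rho_1)^k\,(C_pW^{2C})^{1+k/W}.$$

The supremum is finite by Lemma 2. The series converges for all large $W$, because $(C_pW^{2C})^{1/W}\to1$. This proves (S1).

**A least-squares fact.** Let $W=\infty$. For any causal controller under which $|x_t|$ almost surely grows at most polynomially, almost surely

$$N_t^2=O(\log t),\qquad \liminf_t\lambda_{\min}(G_t)/t>0. \tag{18}$$

The proof uses [17, Theorem 1]. If $z_i$ is predictable, $\eta_i$ is conditionally $\mathcal N(0,\sigma^2)$, and $V_t=\mu I+\sum_{i\le t}z_iz_i^\top$, then with probability at least $1-\delta$, for all $t$,

$$\Big|V_t^{-1/2}\sum_{i\le t}z_i\eta_i\Big|^2\le\sigma^2\log\frac{\det V_t}{\mu^n\delta^2}.$$

For polynomially growing $z_i$, the left side is thus $O(\log t)$ almost surely. Applying this to each noise coordinate, with $z_i=x_i$ on one residue class and zero elsewhere, bounds $N_t$.

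Next write $x_{i+1}=z_i+w_i$ with $z_i=A_ix_i+u_i$. Summing over $i\ge1$ with $i+1\in\mathcal I_t$, set $V=\mu I+\sum z_iz_i^\top$ and $S=\sum z_iw_i^\top$. Then

$$G_t\succeq V+S+S^\top+\sum w_iw_i^\top\succeq\sum w_iw_i^\top-S^\top V^{-1}S .$$

The last term is $O(\log t)$ by the same theorem. The law of large numbers completes the proof of (18).

**The unlimited window.** Almost surely $|v_t|^2=O(t)$ by Lemma 2. Equations (8) and (17) then give polynomial growth, so (18) applies. Hence $\|\hat A_t-A_t\|^2=O(\log t/t)$. Since $|w_t|^2=O(\log t)$, also $|v_t|^2=O(\log t)$.

Lemma 3 now gives $|g_t|\le\gamma$ for all large $t$. So (17) bounds $|x_t|$, up to a random constant, by the convolution of $|v_j|$ with a decaying geometric sequence. It follows that

$$|x_t|^2=O(\log t),\qquad h_t=O(\log t/t),\qquad |v_t-w_t|=O(\log t/\sqrt t).$$

The convolution bound and the law of large numbers show that the average of $|x_t|^2$ is bounded. This proves (S2).

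In Case A, $g_t=\beta/(1+\beta)+O(h_t)$. Thus $x_t-x_t^\circ$ follows the exponentially stable known-parameter dynamics with an input of size $O(\log t/\sqrt t)$, and is itself of that size. ∎

### E. Proof of Proposition 2

Fix $g$ as in the statement, and write $M=M(g)>1$ and $\psi=\psi_{c_+}$.

**Step 1: coordinates for the growing modes.** Let $\chi_g$ be the real monic factor of $\chi$ whose roots satisfy $g^m|\lambda_i|>1$. Let $\mathcal R=\mathbb R[z]/(\chi_g)$, a finite-dimensional commutative algebra. The rational canonical form of $\Phi$ has a summand $\mathbb R[z]/(\chi)$. Projecting onto it and reducing modulo $\chi_g$ gives a surjective linear map $L:\mathbb R^n\to\mathcal R$ with $L\Phi=zL$.

Set $\zeta=(g^mz)^{-1}\in\mathcal R$. Multiplication by $\zeta$ has the eigenvalues $a_i=(g^m\lambda_i)^{-1}$, where $\lambda_i$ ranges over the roots of $\chi_g$. These lie in the open unit disk. Taking a suitable operator norm of multiplication equips $\mathcal R$ with a submultiplicative norm such that $\|1\|=1$ and $\nu:=\|\zeta\|<1$.

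For $t\ge1$, define

$$L_t=g^{1-t}z^{-k}LA_{km}\cdots A_t,$$

where $k$ is any integer with $km+1\ge t$ and an empty product is the identity. The relation $L\Phi=zL$ makes this independent of $k$. Moreover,

$$L_1=L,\qquad gL_{t+1}A_t=L_t,\qquad L_{t+m}=\zeta L_t,\qquad\|L_t\|\le C\nu^{t/m}. \tag{19}$$

**Step 2: an extremal functional.** The following is the classical reproducing kernel construction for a Blaschke product. Let

$$B(X)=\prod_i\frac{X-a_i}{1-\bar a_iX}=\sum_{j\ge0}b_jX^j .$$

The $b_j$ are real, $\sum b_j^2=1$ and $b_0^2=M^{-2}$. For a real polynomial $P$, put

$$\ell(P)=\frac{P(0)-b_0\langle P,B\rangle}{1-b_0^2},$$

with the $L^2$ inner product on the unit circle. If $f=\prod_i(X-a_i)$ divides $P$, then $P=BQ$ for a polynomial $Q$. Since $|B|=1$ on the circle, $\langle P,B\rangle=Q(0)$, and so $\ell(P)=0$.

The element $\zeta$ generates $\mathcal R$ and has minimal polynomial $f$. Hence $\ell$ defines a linear functional on $\mathcal R$ through $X\mapsto\zeta$, with

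$$\ell(1)=1,\qquad \ell(\zeta^j)=-\frac{b_0b_j}{1-b_0^2}\quad(j\ge1),\qquad\sum_{j\ge1}\ell(\zeta^j)^2=\frac1{M^2-1}.$$

Let $S_W^2=\sum_{1\le j\le W/m}\ell(\zeta^j)^2$. As $B$ is not a polynomial, $S_W<S_\infty$ for finite $W$. In either case of the proposition, there is therefore an $\eta>0$ with

$$\psi\big((S_W+\eta)^{-2}\big)\ge g. \tag{20}$$

**Step 3: a pathwise criterion for growth.** Take any time congruent to $1$ modulo $m$ and relabel it as time $1$. Earlier data, if any, then have nonpositive indices. Define

$$\Lambda=\Big(\mu+\sum_{1-W\le i\le0}|x_i|^2\Big)^{1/2}+\sum_{i\ge1}\nu^{i/m}|v_i| .$$

The claim is that, for a sufficiently small $\epsilon>0$ independent of the starting time and the trajectory,

$$Lx_1\text{ is invertible and }\|(Lx_1)^{-1}\|\,\Lambda\le\epsilon\quad\Longrightarrow\quad\mathcal E. \tag{21}$$

It is shown by induction that $g_t\ge g$ for all $t\ge1$. Suppose $g_i\ge g$ for $1\le i<t$, which is vacuous when $t=1$. Put $y_i=L_ix_i$ and $\pi_i=\prod_{1\le j<i}(g_j/g)$, so that $1=\pi_1\le\dots\le\pi_t$. By (5) and (19), $y_{i+1}=(g_i/g)y_i+L_{i+1}v_i$. For $1\le i\le t$, this gives

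$$y_i=\pi_iy_1(1+d_i),\qquad d_i=y_1^{-1}\sum_{1\le j<i}\pi_{j+1}^{-1}L_{j+1}v_j,\qquad\|d_i\|\le C\epsilon .$$

For small $\epsilon$, the element $y_t$ is invertible, and

$$\|y_t^{-1}\|\le2\|y_1^{-1}\|,\qquad\|y_t^{-1}y_i-\pi_i/\pi_t\|\le C\epsilon .$$

Define $\xi\in\mathbb R^n$ by $\xi^\top x=\ell(y_t^{-1}L_tx)$. Then

$$\xi^\top x_t=1,\qquad|\xi|\le C\nu^{t/m}\|y_1^{-1}\|. \tag{22}$$

For $i=t-jm\ge1$, equation (19) and $\pi_i/\pi_t\le1$ give

$$|\xi^\top x_i|=|\ell(\zeta^jy_t^{-1}y_i)|\le|\ell(\zeta^j)|+C\epsilon\nu^j .$$

The prior and the data with nonpositive indices contribute at most $|\xi|\Lambda\le C\epsilon$ to $(\xi^\top G_t\xi)^{1/2}$. By the triangle inequality in $\ell^2$,

$$(\xi^\top G_t\xi)^{1/2}\le S_W+C\epsilon\le S_W+\eta$$

once $\epsilon$ is small enough. Now $1=(\xi^\top x_t)^2\le h_t\,\xi^\top G_t\xi$, so (6) and (20) give $g_t\ge g$. This closes the induction. By (22), $|x_t|\ge1/|\xi|$ grows at least like $\nu^{-t/m}$, which proves (21).

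**Step 4: proof of (D2).** The noninvertible elements of $\mathcal R$ form the zero set of a nonzero polynomial, and $L$ is onto. So $Lx^*$ is invertible for almost every $x^*$. Fix such an $x^*$ and let $x_1=\Gamma x^*$.

By Lemma 2, $\Lambda$ is bounded by an integrable function of the noise that does not depend on $\Gamma$. Since $\|(Lx_1)^{-1}\|=O(1/\Gamma)$, the hypothesis of (21) has probability tending to one as $\Gamma\to\infty$.

**Step 5: proof of (D1).** Let $\mathcal F_t$ be generated by $w_1,\dots,w_{t-1}$, and define

$$E_t=\sum_{i=\max(1,t-W)}^t\big(|x_i|^2+|u_i|^2\big).$$

Fix $R$ and a time $t\equiv-1\pmod m$, and work on the $\mathcal F_t$-event $\{E_t\le R\}$. Below, $C_R$ does not depend on $t$ or on $\Gamma\ge1$. By (1), the sum of $|w_i|^2$ over the current window is at most $C_R$. Consider the events

$$\text{(i) }|x_{t+1}|\le1/\Gamma,\qquad\text{(ii) }|x_{t+2}-\Gamma x^*|\le1,\qquad\text{(iii) }|w_{t+1+j}|\le j\ \text{ for all }j\ge1 .$$

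The conditional mean of $x_{t+1}$ is bounded by $C_R$. On (i), so are $w_t$, $N_{t+1}$ and, by (5) and (6), the conditional mean of $x_{t+2}$. Event (iii) has positive probability and is independent of $\mathcal F_{t+2}$. The noise is Gaussian, so the three events hold together with conditional probability at least some $p(R,\Gamma)>0$, uniformly in $t$.

On these events $|w_{t+1}|\,|x_{t+1}|\le C_R$, so the one large disturbance barely affects the estimate. Specifically, treat its term in (11) separately, using $\|w_{t+1}x_{t+1}^\top G_i^{-1/2}\|\le C_R/\sqrt\mu$ for every $i$. This gives $N_{t+1+j}\le C_R+j^{3/2}$, and hence $|v_{t+1+j}|\le C_Rj^{3/2}$ for $j\ge1$.

With $t+2$ as the starting time, it follows that $\Lambda\le C_R$. Also $\|(Lx_{t+2})^{-1}\|\le C/\Gamma$ for large $\Gamma$. Choosing $\Gamma$ large in terms of $R$ and applying (21) yields

$$\mathbb P(\mathcal E\mid\mathcal F_t)\ge p(R)>0\quad\text{on }\{E_t\le R\}. \tag{23}$$

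Since $E_t$ is almost surely finite, (D1) follows.

**Step 6: proof of (D3).** By Lévy's zero-one law, $\mathbb P(\mathcal E\mid\mathcal F_t)\to0$ almost surely outside $\mathcal E$. There, (23) forces $E_t\to\infty$ along $t\equiv-1\pmod m$. The same limit plainly holds on $\mathcal E$.

For finite $W$, each index occurs in at most $W+1$ of the sums $E_t$. Thus the time average of $|x_i|^2+|u_i|^2$ tends to infinity almost surely. Finally, $|u_i|^2\le C(|x_{i+1}|^2+|x_i|^2+|w_i|^2)$ and the average of $|w_i|^2$ is bounded. This proves (D3). ∎

### F. Proof of Proposition 3

On $(1/\rho,1)$, the numerator in (9) is at least $1/(\rho-1)-\beta$, and $M(g)\le e^H$. This gives the lower bound.

For the upper bound, take $g=2d/(2d+1)$. Then $M(g)^2\ge g^{2d}e^{2H}\ge e^{2H-1}>1$, so $g>1/\rho$. The numerator is at most $2d$.

For (10), $M(g)^2=(g\rho)^{2d}$ on $(1/\rho,1)$, and the same choice of $g$ gives the asymptotic upper bound. For the lower bound, $\rho^{2d}$ times the ratio in (7) is at least

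$$\big(c/(1-g)-1-\beta\big)\,g^{-2d}.$$

Fix a small $\epsilon>0$. For $g\le1-\epsilon$, the first factor is bounded below by a positive constant, so this quantity grows exponentially in $d$. For $g>1-\epsilon$, it is at least $2ed\,(c-(1+\beta)\epsilon)$, because $(1-g)g^{2d}\le1/(2ed)$. Letting $d\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

### G. Proof of Proposition 4

Since $\alpha\ge\rho>1$, the hypothesis implies $\beta<1$. Write $\psi=\psi_{1-\sqrt\beta}$. By (4) and the estimates in Appendix B,

$$|x_{t+1}|\le\alpha\psi(h_t)|x_t|+\bar v_t,\qquad\bar v_t=|w_t|+\min\{2\sqrt{h_t},s^{-1/2}\}N_t. \tag{24}$$

The assumptions give $\psi((g\alpha)^{2mn}-1)<g$ for all $g\ge1/\alpha$. Equivalently, $\alpha\psi(h)<(1+h)^{1/(2mn)}$ for all $h\ge0$. Since $\psi$ is continuous and bounded, there is a $\delta\in(0,1)$ with

$$\alpha\psi(h)\le e^{-\delta}(1+h)^{(1-\delta)/(2mn)}\qquad\text{for all }h\ge0. \tag{25}$$

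For $W=\infty$, $G_{i+m}=G_i+x_ix_i^\top$, so $1+h_i=\det G_{i+m}/\det G_i$. Let $X_t=\max_{i\le t}|x_i|$. Telescoping within each residue class gives

$$\prod_{i=j+1}^{t-1}(1+h_i)\le\big(1+(t-j)X_t^2/\mu\big)^{mn}.$$

Set $\bar v_0=|x_1|$. Iterating (24) and using (25),

$$|x_t|\le\sum_{j=0}^{t-1}e^{-\delta(t-1-j)}\big(1+(t-j)X_t^2/\mu\big)^{(1-\delta)/2}\bar v_j\le C(1+X_t)^{1-\delta}\max_{j<t}\bar v_j .$$

The right side is nondecreasing in $t$, so it also bounds $X_t$. Hence

$$X_t\le C\big(1+\max_{j<t}\bar v_j\big)^{1/\delta}.$$

By Lemma 2, $X_t$ almost surely grows at most polynomially, so (18) applies. This gives the stated estimation error and $\bar v_t^2=O(\log t)$. Then $X_t$ is bounded by a power of $\log t$, which gives $h_t\to0$ and $\bar v_t-|w_t|\to0$. For all large $t$, (24) and (25) now yield

$$|x_{t+1}|\le e^{-\delta/2}|x_t|+|w_t|+1,$$

and the remaining claims of (S2) follow. ∎
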